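# A Simpler Bandit Learning Algorithm for $(\lambda,\mu)$-Concave Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Thắng (NeurIPS 2020) introduced $(\lambda,\mu)$-concavity. His main theorem states that, when the multilinear extensions of the rewards have this property, an efficient bandit algorithm earns a $\lambda/\mu$ fraction of the best fixed reward, up to an additive $\widetilde O(n^{3/2}\sqrt T)$. We give a short, self-contained proof of this guarantee and improve the additive term to $\widetilde O(n\sqrt T)$.

Each bit of the decision is chosen by its own two-armed bandit learner, and $(\lambda,\mu)$-concavity bounds the total regret by the sum of the regrets of the bits. The algorithm differs from the original one. Some change is necessary: with its stated step size, the original algorithm does not meet the stated bound.

## 1 Introduction

Rewards in auctions and in combinatorial optimization are seldom concave, so one looks for weaker conditions that still permit efficient learning. Thắng [1] proposed such a condition and built a bandit algorithm for it from interior-point tools. We show that the guarantee needs none of those tools.

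**General online problem.** There are $T\ge 2$ rounds. In round $t$, an adversary sets a function $f^t:[0,1]^n\to[0,1]$. The learner plays a point $\boldsymbol x^t$ and sees only the number $f^t(\boldsymbol x^t)$. The function $f^t$ may depend on earlier rounds, but not on the learner's random choices in round $t$. Given $\lambda\ge0$ and $\mu>0$, the *regret* is

$$\mathcal R=\frac\lambda\mu\,\sup_{\boldsymbol x\in[0,1]^n}\sum_{t=1}^T f^t(\boldsymbol x)-\sum_{t=1}^T f^t(\boldsymbol x^t).$$

**Definition 1 ([1])** *Call $F:[0,1]^d\to\mathbb R$ $(\lambda,\mu)$-concave when all $\boldsymbol z,\boldsymbol z^*\in[0,1]^d$ satisfy*

$$\langle\nabla F(\boldsymbol z),\boldsymbol z^*-\boldsymbol z\rangle\ge\lambda F(\boldsymbol z^*)-\mu F(\boldsymbol z).\tag{1}$$

### 1.1 The Main Algorithm

As in [1], write each coordinate of the decision in binary, using $d=O(n\log T)$ bits in total. The reward becomes a function on $\{0,1\}^d$, and (1) is assumed for its multilinear extension.

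At two vertices of the cube, the left side of (1) is a sum of $d$ terms. The $k$-th term is the gain from setting bit $k$ to $z_k^*$ while the other bits stay fixed. Summed over time, this is the regret of bit $k$ in a two-armed bandit problem, and the observed reward is exactly the feedback that problem requires. It therefore suffices to run $d$ two-armed learners side by side.

**Informal Theorem 1** *If the rewards are $L$-Lipschitz and the multilinear extensions of their discretizations are $(\lambda,\mu)$-concave, then one two-armed learner per bit gives*

$$\mathbb E[\mathcal R]\le O\big(n\log T\cdot\log(n\log T)\cdot\sqrt T\big)+\frac\lambda\mu L .$$

The formal version is Theorem 1. The hidden constant is absolute, and the factor $\log(n\log T)$ can be dropped when $\mu\ge1$.

### 1.2 Comparison with the Original Theorem

Theorem 1 has the same hypotheses as [1, Theorem 2]. It implies the bound stated there,

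$$\mathbb E[\mathcal R]\le O\big(\max\{\lambda/\mu,1\}\,L\,n^{3/2}(\log T)^{3/2}(\log\log T)\sqrt T\big),\tag{2}$$

with a constant independent of $\lambda$ and $\mu$. We read (2) with $L\ge1$. Some such convention is needed, since no algorithm satisfies (2) with $L=0$ (see Section 3).

The argument in [1] uses mirror descent with Bregman projections, self-concordant barriers and their local norms, and a spherical gradient estimator. It also needs two smoothing lemmas, a Lipschitz estimate and a shrunken cube. Ours needs only $1+x\le e^x$, Jensen's inequality and averaging.

In [1], the bound (2) is stated first as an existence result and then for a particular barrier algorithm. We prove the existence result. The statement about the barrier algorithm is false with its printed step size, for every barrier (Proposition 1). For completeness, Proposition 2 repairs that algorithm, at a rate slightly weaker than (2).

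### 1.3 Related Work

**Smooth Games.** Adding up individual regrets through a $(\lambda,\mu)$-inequality is the smoothness argument of Roughgarden [2], which builds on Blum et al. [3]. The closest precedent for our reduction is Foster et al. [4, Proposition 5], who apply that argument to players with bandit feedback. Sessa et al. [5] maximize a DR-submodular function by dividing its coordinates among no-regret learners. Our observation is that the hypothesis of [1] is such a smoothness condition, for a game whose players are the bits. We add Lemma 2 to make the bound uniform in $\mu$.

**Online/Bandit Learning.** Our two-armed learner is a variant of Exp3, due to Auer et al. [6]. Its logarithmic loss estimate and the supermartingale in its analysis come from Neu [7], so Lemma 1 is not new. The barrier algorithm of [1] adapts that of Abernethy et al. [8].

**Approximate Regret.** Wan et al. [9] study multilinear DR-submodular bandits. Pedramfar and Aggarwal [10] and Quinn and Aggarwal [11] develop frameworks around inequalities more general than (1). The general bandit bounds in these works have order $T^{2/3}$ or larger at the full approximation ratio, so they do not give (2). We know of no other proof of (2).

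### 1.4 Organization

Section 2 contains the entire proof of the main theorem. Section 3, which that proof does not use, concerns the barrier algorithm.

## 2 Framework of Online Learning

We treat one bit in Section 2.1 and combine the bits in Section 2.2.

### 2.1 Regret of a Single Bit

**Two-armed learner.** Let $\eta=1/\sqrt T$ and start with weights $w^1(0)=w^1(1)=1$. In round $t$, put $W^t=w^t(0)+w^t(1)$ and draw a bit $b^t$ from the distribution $p^t=w^t/W^t$. On seeing the loss $\ell^t(b^t)$, divide the weight of $b^t$ by

$$1+\eta\,\ell^t(b^t)/p^t(b^t)$$

and leave the other weight unchanged.

**Lemma 1** *Let $\ell^t:\{0,1\}\to[0,1]$ be random loss functions. Suppose that, conditionally on the earlier rounds and on $\ell^t$, the bit $b^t$ has distribution $p^t$. Then*

$$\mathbb E\Big[\max_{a\in\{0,1\}}\sum_{t=1}^T\big(\ell^t(b^t)-\ell^t(a)\big)\Big]\le4\sqrt T .$$

*Proof* Writing $p=p^t(b^t)$ and $\ell=\ell^t(b^t)$, we have

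$$\frac{W^{t+1}}{W^t}=1-p+\frac{p}{1+\eta\ell/p}=1-\eta\ell+\frac{\eta^2\ell^2}{p+\eta\ell}\le e^{-\eta\ell+\eta^2/p}.$$

Let $X_a=e^{-\eta\sum_t\ell^t(a)}/w^{T+1}(a)$. Multiply the inequalities above, use $W^1=2$ and $W^{T+1}\ge w^{T+1}(a)$, and take logarithms. For both values of $a$, this gives

$$\eta\sum_t\big(\ell^t(b^t)-\ell^t(a)\big)\le\ln(2X_0+2X_1)+\eta^2\sum_t\frac1{p^t(b^t)} .$$

Round $t$ contributes to $X_a$ a factor with conditional mean $e^{-\eta\ell^t(a)}(1+\eta\ell^t(a))\le1$, so $\mathbb E[X_a]\le1$. Also $\mathbb E[1/p^t(b^t)]=2$. By Jensen's inequality, the right side has mean at most $\ln4+2\eta^2T<4$. Divide by $\eta$. $\square$

### 2.2 Bandit Algorithm

**Discretization and Multilinear Extension.** Let $M=\lceil\log_2T\rceil$, $d=n(M+1)$ and $\mathcal L=\{0,2^{-M},2\cdot2^{-M},\dots,1\}^n$. A string $\boldsymbol y\in\{0,1\}^d$ encodes the lattice point $\pi(\boldsymbol y)$ with coordinates

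$$\pi(\boldsymbol y)_i=\min\Big\{1,\ \sum_{j=0}^M2^{-j}y_{ij}\Big\}.$$

The truncation handles strings of value greater than 1, which [1] leaves unspecified. This choice is immaterial here: the proof works for any map $\pi$ from $\{0,1\}^d$ onto $\mathcal L$.

Put $h^t=f^t\circ\pi$. Its *multilinear extension* $F^t$ is the function on $[0,1]^d$ that is affine in each coordinate and equals $h^t$ at the vertices.

**Algorithm description.** Algorithm 1 takes $O(d)$ arithmetic operations per round and does not need $\lambda$, $\mu$ or $L$.

---

**Algorithm 1** One learner per bit.

1. Start $d$ copies of the two-armed learner.
2. In each round $t=1,\dots,T$:
   - each copy $k$ draws its bit $y^t_k$, independently of the other copies;
   - play $\boldsymbol x^t=\pi(\boldsymbol y^t)$;
   - report the loss $1-f^t(\boldsymbol x^t)$ to every copy.

---

**Analysis.** Write $(a,\boldsymbol y_{-k})$ for $\boldsymbol y$ with its $k$-th bit set to $a$. Since $F^t$ is affine in each coordinate, (1) at vertices $\boldsymbol y,\boldsymbol y^*$ says that $h=h^t$ satisfies

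$$\sum_{k=1}^d\big[h(y_k^*,\boldsymbol y_{-k})-h(\boldsymbol y)\big]\ge\lambda h(\boldsymbol y^*)-\mu h(\boldsymbol y).\tag{3}$$

Inequality (3) and Lemma 1 already suffice for every fixed $\mu$. The next lemma serves only to keep the bound from growing as $\mu\to0$. It shows that for very small $\mu$, every play is good. Let $H_d=1+\frac12+\dots+\frac1d$.

**Lemma 2** *If $h:\{0,1\}^d\to[0,1]$ satisfies (3) for all $\boldsymbol y,\boldsymbol y^*$, and $1/\mu>2H_d$, then $\min h\ge\frac\lambda\mu\max h$.*

*Proof* Let $\alpha=\min h$ and $\beta=\max h$, and suppose that $\mu\alpha<\lambda\beta$. Then $\beta>0$, and (3) with $\boldsymbol y=\boldsymbol y^*$ a maximizer gives $\lambda\le\mu$. Hence $\alpha<\beta$, and

$$\mu\beta-\lambda\alpha\le\mu(\beta-\alpha^2/\beta)\le2\mu(\beta-\alpha).$$

Now let $\boldsymbol y^*$ be a minimizer. If $\boldsymbol y$ differs from $\boldsymbol y^*$ in $j\ge1$ bits, only those bits contribute to (3). Flipping one of them therefore lowers $h$ by at most $2\mu(\beta-\alpha)/j$. Walking in this way from a maximizer to $\boldsymbol y^*$ gives $\beta-\alpha\le2\mu H_d(\beta-\alpha)$, a contradiction. $\square$

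**Theorem 1** *Suppose that every $F^t$ is $(\lambda,\mu)$-concave. Suppose also that each $\boldsymbol x\in[0,1]^n$ has a point $\overline{\boldsymbol x}\in\mathcal L$ with $|f^t(\boldsymbol x)-f^t(\overline{\boldsymbol x})|\le L2^{-M}$ for all $t$. Put $\kappa=\min\{1/\mu,\,2H_d\}$. Then Algorithm 1 satisfies*

$$\mathbb E[\mathcal R]\le4\kappa d\sqrt T+\frac\lambda\mu L .$$

*In particular, it satisfies (2).*

*Proof* Since $\pi$ is onto $\mathcal L$ and $T2^{-M}\le1$, we have

$$\mathcal R\le\mathcal R'+\frac\lambda\mu L,\qquad\text{where}\quad\mathcal R'=\max_{\boldsymbol y^*\in\{0,1\}^d}\sum_t\Big[\frac\lambda\mu h^t(\boldsymbol y^*)-h^t(\boldsymbol y^t)\Big].\tag{4}$$

If $1/\mu>2H_d$, then $\mathcal R'\le0$ by Lemma 2. Otherwise $\kappa=1/\mu$, and summing (3) over the rounds gives

$$\mu\mathcal R'\le\sum_{k=1}^d\ \max_{a\in\{0,1\}}\sum_t\big[h^t(a,\boldsymbol y^t_{-k})-h^t(\boldsymbol y^t)\big].$$

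The $k$-th term is the regret of copy $k$ for the losses $\ell^t(a)=1-h^t(a,\boldsymbol y^t_{-k})$, and the loss reported to that copy is $\ell^t(y_k^t)$. Given the earlier rounds, $y^t_k$ is independent of $(f^t,\boldsymbol y^t_{-k})$, and hence of $\ell^t$. Lemma 1 thus applies to each term and yields $\mu\,\mathbb E[\mathcal R']\le4d\sqrt T$.

Finally, $H_d\le2\sqrt d$ gives $4\kappa d\le16d^{3/2}=O(n^{3/2}(\log T)^{3/2})$, which implies (2). $\square$

## 3 The Barrier Algorithm

This section justifies the remarks in Section 1.2.

**Algorithm description.** The algorithm of [1] fixes a self-concordant barrier $\Phi$ on $[0,1]^d$ and starts at its minimizer $\boldsymbol z^1$. In round $t$, it sets $A^t=\nabla^2\Phi(\boldsymbol z^t)^{-1/2}$ and draws $\boldsymbol u^t$ uniformly from the unit sphere of $\mathbb R^d$. It rounds the coordinates of $\boldsymbol z^t+A^t\boldsymbol u^t$ independently to get $\boldsymbol y^t$, and plays $\boldsymbol x^t=\pi(\boldsymbol y^t)$. Its mirror step, with step size $\eta$, is

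$$\nabla\Phi(\boldsymbol z^{t+1})=\nabla\Phi(\boldsymbol z^t)+\eta\boldsymbol g^t,\qquad\boldsymbol g^t=d\,f^t(\boldsymbol x^t)(A^t)^{-1}\boldsymbol u^t .$$

We have corrected the sign of $\boldsymbol g^t$ so that the step goes uphill. Proposition 1 holds for either sign.

**Analysis.** For $\sigma\in\{-1,1\}^n$, consider the reward

$$f_\sigma(\boldsymbol x)=\frac12+\frac1n\sum_{i=1}^n\sigma_i\Big(\mathbf 1[x_i=1]-\frac12\Big).$$

Its maximum is 1. Its extension $F$ is affine, with gradient $\boldsymbol c=\frac1n\sum_i\sigma_i\boldsymbol e_{i0}$, and so is $(1,1)$-concave. Rounding down to $\mathcal L$ preserves $f_\sigma$, so the hypotheses of Theorem 1 hold for every $L\ge0$. For uniformly random $\sigma$, any algorithm has expected regret $1/2$ in the first round. This rules out (2) with $L=0$.

**Proposition 1** *Fix $C>0$, and let $T=n^4$ with $n\to\infty$. For any self-concordant barrier and any step size $\eta\le C/((nM)^{3/2}\sqrt T)$, as prescribed in [1, Theorem 2], some constant sequence $f^t=f_\sigma$ gives $\mathbb E[\mathcal R]\ge(\frac12-o(1))T$ with $\lambda=\mu=1$.*

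For these parameters and $L=1$, the bound (2) would be $\widetilde O(T^{7/8})$.

*Proof* Let $Q=\nabla^2\Phi(\boldsymbol z^1)$ and $\|\boldsymbol v\|^2=\boldsymbol v^\top Q\boldsymbol v$, with dual norm $\|\cdot\|_*$. Write $\rho=\|\boldsymbol z-\boldsymbol z^1\|$. We use two standard facts [12, Theorems 4.1.5–4.1.7]:

- If $\rho<1$, then $\boldsymbol z$ is interior to the cube and $\nabla^2\Phi(\boldsymbol z)\preceq(1-\rho)^{-2}Q$.
- Every interior point $\boldsymbol z$ satisfies $\langle\nabla\Phi(\boldsymbol z)-\nabla\Phi(\boldsymbol z^1),\boldsymbol z-\boldsymbol z^1\rangle\ge\rho^2/(1+\rho)$.

The first fact gives $\|\boldsymbol e_k\|_*\le1$, so the average of $\|\boldsymbol c\|_*^2$ over $\sigma$ is at most $1/n$. Choose $\sigma$ with $\|\boldsymbol c\|_*\le n^{-1/2}$. Negating it if necessary, assume $F(\boldsymbol z^1)\le\frac12$.

Call round $t$ *good* if $\|\nabla\Phi(\boldsymbol z^t)\|_*\le\frac13$. In a good round, the second fact gives $\|\boldsymbol z^t-\boldsymbol z^1\|\le\frac12$, and then the first gives $\|\boldsymbol g^t\|_*\le2d$. Since $F$ is affine and $\mathbb E[\boldsymbol u\boldsymbol u^\top]=I/d$, the conditional mean of $\boldsymbol g^t$ is $\boldsymbol c$.

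Let $\tau$ be the first round that is not good, or $T$ if there is none. Then $\nabla\Phi(\boldsymbol z^\tau)=\eta\sum_{t<\tau}\boldsymbol g^t$, and orthogonality of martingale increments gives

$$\mathbb E\|\nabla\Phi(\boldsymbol z^\tau)\|_*\le\frac{\eta T}{\sqrt n}+2\eta d\sqrt T\le\frac{C}{M^{3/2}}+\frac{4C}{\sqrt{nM}}=o(1).$$

By Markov's inequality, all rounds are good with probability $1-o(1)$. On that event, $F(\boldsymbol z^t)\le\frac12+\frac1{2\sqrt n}$ for all $t$. The claim follows because $\mathbb E[f_\sigma(\boldsymbol x^t)]=\mathbb E[F(\boldsymbol z^t)]$. $\square$

A repair must also attend to the barrier. The smoothing identity in [1, supplement, Lemma 5(i)] fails for general symmetric $A$: for $F(\boldsymbol z)=z_1z_2$, one has $\mathbb E[F(\boldsymbol z+A\boldsymbol u)]=F(\boldsymbol z)+(A^2)_{12}/d$. A diagonal Hessian removes this bias.

**Proposition 2** *Let $\Phi(\boldsymbol z)=-\sum_k\ln(z_k(1-z_k))$ and $0<\eta\le1/(3d)$. For any fixed reward sequence satisfying the hypotheses of Theorem 1, the barrier algorithm has*

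$$\mathbb E[\mathcal R]\le\kappa\Big(\frac{d\ln T}\eta+4\eta d^2T+d\Big)+\frac\lambda\mu L .$$

*Proof* By (4) and Lemma 2, we may assume $\kappa=1/\mu$ and bound $\mathbb E[\mathcal R']$. Condition on the past, drop the index $t$, and write $\boldsymbol z'$ for the next iterate. As $A$ is diagonal, $F(\boldsymbol z+A\boldsymbol u)$ is multilinear in $\boldsymbol u$. Symmetry under sign changes of the $u_k$, together with $\mathbb E[u_k^2]=1/d$, gives $\mathbb E[f(\boldsymbol x)]=F(\boldsymbol z)$ and $\mathbb E[\boldsymbol g]=\nabla F(\boldsymbol z)$.

Put $m_k=\min\{z_k,1-z_k\}$ and $\delta_k=|z'_k-z_k|$. Since $\partial_k^2\Phi\le2/m_k^2$, we have $\sum_km_k^2g_k^2\le2d^2$, and so $\eta m_k|g_k|\le\frac12$. The update reads

$$\eta g_k=(z_k'-z_k)\Big(\frac1{z_kz_k'}+\frac1{(1-z_k)(1-z_k')}\Big).$$

Hence $\delta_k\le\eta|g_k|m_k(m_k+\delta_k)$. It follows that $\delta_k\le2\eta|g_k|m_k^2$ and $\langle\boldsymbol g,\boldsymbol z'-\boldsymbol z\rangle\le4\eta d^2$.

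Let $D(\boldsymbol v\|\boldsymbol z)=\Phi(\boldsymbol v)-\Phi(\boldsymbol z)-\langle\nabla\Phi(\boldsymbol z),\boldsymbol v-\boldsymbol z\rangle\ge0$. For interior $\boldsymbol v$, expanding gives

$$\eta\langle\boldsymbol g,\boldsymbol v-\boldsymbol z'\rangle=D(\boldsymbol v\|\boldsymbol z)-D(\boldsymbol v\|\boldsymbol z')-D(\boldsymbol z'\|\boldsymbol z).$$

Combining this with the previous estimate and summing over the rounds, we get

$$\sum_t\mathbb E\langle\nabla F^t(\boldsymbol z^t),\boldsymbol v-\boldsymbol z^t\rangle\le D(\boldsymbol v\|\boldsymbol z^1)/\eta+4\eta d^2T .$$

Take $\boldsymbol v=(1-1/T)\boldsymbol y^*+\boldsymbol z^1/T$, where $\boldsymbol y^*$ is a best vertex and $\boldsymbol z^1$ is the center of the cube. Then $D(\boldsymbol v\|\boldsymbol z^1)\le d\ln T$. Since $|\partial_kF^t|\le1$, replacing $\boldsymbol v$ by $\boldsymbol y^*$ on the left costs at most $d$. Apply (1) and divide by $\mu$. $\square$

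For $T\ge9d\ln T$, the choice $\eta=\sqrt{\ln T/(dT)}$ makes the first term $O(\kappa d^{3/2}\sqrt{T\log T})$. For fixed $\mu$, this improves on $O(d^{3/2}\sqrt T\log(dT))$, which is what the calculation in [1] reaches before its last step replaces the final logarithm by $\log\log T$.

## 4 Conclusion

For multilinear extensions, $(\lambda,\mu)$-concavity is a smoothness condition on the bits of the decision. The guarantee of [1] then follows from a two-armed regret bound and one summation. The resulting bound is better by a factor of $\sqrt n$, up to logarithms, and it holds against adaptive adversaries with the comparator chosen in hindsight.
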